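\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Almost Global Kinematic Attitude Tracking on $\mathcal{S}^2 \times \mathcal{S}^1$
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Kooijman, Schoellig and Antunes proposed a quadrotor attitude controller that takes the angular velocity as its input and steers the thrust direction and the heading separately. Their main theorem states that closed-loop solutions converge to any differentiable reference, provided that the thrust direction does not start opposite to its reference. Its proof combines a parameterization of the rotations by $\mathcal{S}^2\times\mathcal{S}^1$, the explicit solution of a piecewise differential equation on $\mathcal{S}^2$, and LaSalle's principle on $\mathcal{S}^1$. In this paper we replace these three ingredients by one differential inequality for the Euclidean distance between the attitude and its reference. The controller, the references and the initial conditions are unchanged. The inequality also shows that the error decreases monotonically and exponentially. For continuously differentiable references, we further show that the solutions in question exist and are unique.
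\end{abstract}

\section{Introduction}
\label{sec:introduction}

\par A quadrotor accelerates by tilting its thrust vector, while a rotation about that vector has no effect on its position. This has motivated attitude controllers that treat the two motions differently, see, e.g.,~\cite{Markdahl2017,Mueller2018,Kooijman2019}. The controller of Kooijman, Schoellig and Antunes~\cite{Kooijman2019} moves the thrust direction on the sphere $\mathcal{S}^2$ and, independently, a heading error on the circle $\mathcal{S}^1$. Their main result~\cite[Theorem~3]{Kooijman2019} concerns the kinematic model. It states that the attitude $R$ converges to any differentiable reference $\bar R$, provided that the two thrust directions are not initially opposite.

\par The proof in~\cite{Kooijman2019} follows the design. After an input transformation, the motion on $\mathcal{S}^2$ is analyzed by solving a piecewise differential equation in closed form. The motion on $\mathcal{S}^1$, where the feedback is discontinuous, is analyzed with a Lyapunov function and LaSalle's principle. A homeomorphism between an open set of rotations and $(\mathcal{S}^2\backslash\{-e_3\})\times\mathcal{S}^1$ then links the two limits to the attitude. We know of no other proof of this theorem.

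\par In this paper, we show that a single convergence argument suffices. The squared distance
\begin{equation}\label{eq:V}
V:=\tfrac18\|R-\bar R\|_F^2=\tfrac14\big(3-\tr (R\bar R^\top)\big)\in[0,1],
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm, satisfies
\begin{equation}\label{eq:logistic}
\dot V\le -2kV(1-V)
\end{equation}
along the solutions considered in the theorem, where $k$ is the smaller of the two gains. The reason is that $1-V$ is the product of a thrust factor and a heading factor. Each factor grows at least logistically, and this property is inherited by products. From~\cite{Kooijman2019} we keep only the formulas for the rates of the thrust and heading errors, which we derive again in a few lines. No homeomorphism, explicit solution or invariance principle is needed.

\par The tools we use are known. The trace is a standard Lyapunov function in attitude control, see, e.g.,~\cite{Lee2010}. Markdahl \emph{et al.}~\cite{Markdahl2017} apply it to a different, smooth decoupling law, and complete their analysis with LaSalle's principle, linearization and normal hyperbolicity. They also note the logistic equation for the reduced attitude alone~\cite[Proposition~4]{Markdahl2017}. The factorization of $1-V$ is Rodrigues' composition formula for rotations with perpendicular axes, see~\cite{Shuster1993}. Mueller~\cite[Eq.~(41)]{Mueller2018} uses it to bound the tilt error by the total error in a study of torque-level controllers. Our contribution is to observe that, for the law of~\cite{Kooijman2019}, differentiating this factorization proves the whole theorem.

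\par Section~\ref{sec:problem} recalls the model and the control law. Section~\ref{sec:inner} contains the complete proof. Section~\ref{sec:further} gives additional results on the rate of convergence and on the existence of solutions, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}
\label{sec:problem}

\par The attitude $R=[\,r_1\ r_2\ r_3\,]\in\mathcal{SO}(3)$ obeys
\begin{equation}\label{eq:model}
\dot R=RS(\omega),
\end{equation}
where $S(x)y=x\times y$ and $\omega\in\mathbb{R}^3$ is the input. Column by column, this reads
\begin{equation}\label{eq:columns}
\begin{gathered}
\dot r_1=\omega_3r_2-\omega_2r_3,\qquad \dot r_2=\omega_1r_3-\omega_3r_1,\\
\dot r_3=\omega_2r_1-\omega_1r_2.
\end{gathered}
\end{equation}
By a \emph{solution} we mean a differentiable curve in $\mathcal{SO}(3)$ that satisfies~\eqref{eq:model} at every $t\ge0$ (see also Remark~\ref{rem:solutions}).

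\subsection{Reference trajectory}

\par The reference $\bar R=[\,\bar r_1\ \bar r_2\ \bar r_3\,]$ is a differentiable curve in $\mathcal{SO}(3)$, and the tracking error is $\tilde R:=\bar R^\top R$. We write
\begin{equation*}
v:=r_3,\quad \bar v:=\bar r_3,\quad \xi:=v^\top\bar v,\quad s:=\sqrt{1-\xi^2}.
\end{equation*}
The vectors $n:=\bar v\times v$ and $d:=\bar v-\xi v$ are orthogonal, and both have length $s$. With $e_3:=[\,0\ 0\ 1\,]^\top$, the excluded errors form the set
$$\mathcal{R}_c:=\{Q\in\mathcal{SO}(3)\mid Qe_3=-e_3\},$$
so that $\tilde R\notin\mathcal{R}_c$ if and only if $\xi>-1$.

\par For $\xi>-1$, let
\begin{equation}\label{eq:P}
P:=\Big(I-\frac{(v+\bar v)(v+\bar v)^\top}{1+\xi}\Big)\big(I-2\bar v\bar v^\top\big).
\end{equation}
This product of two reflections fixes $n$ and takes $\bar v$ to $v$, and it equals $I$ when $v=\bar v$. It is therefore the shortest rotation from $\bar v$ to $v$. The transported reference heading $p:=P\bar r_1$ is a unit vector orthogonal to $v$, and its coordinates
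\begin{equation*}
w_1:=r_1^\top p,\qquad w_2:=r_2^\top p
\end{equation*}
define the heading error $w\in\mathcal{S}^1$.

\subsection{Control law}

\par Given gains $k_1,k_2>0$, the law of~\cite{Kooijman2019} is, for $\xi>-1$,
\begin{equation}\label{eq:law}
\omega=\begin{bmatrix}-r_2^\top u_v & r_1^\top u_v & u+c\end{bmatrix}^\top,\quad
u_v=\kappa\bar v+\Theta\dot{\bar v}.
\end{equation}
Its feedback terms are
\begin{equation}\label{eq:fb}
\begin{aligned}
\kappa&=\begin{cases}k_1&\text{if }\xi\ge0\\ k_1/s&\text{if }\xi<0,\end{cases}\\
u&=\begin{cases}k_2w_2&\text{if }w_1\ge0\\ k_2&\text{if }w_1<0,\ w_2\ge0\\ -k_2&\text{if }w_1<0,\ w_2<0,\end{cases}
\end{aligned}
\end{equation}
and its compensation terms are
\begin{equation}\label{eq:ff}
\begin{aligned}
\Theta&=\begin{cases}(nn^\top-dv^\top)/s^2&\text{if }v\ne\bar v\\ I&\text{if }v=\bar v,\end{cases}\\
c&=\begin{cases}r_2^\top\dot p/w_1&\text{if }|w_1|>|w_2|\\ -r_1^\top\dot p/w_2&\text{otherwise.}\end{cases}
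\end{aligned}
\end{equation}
The definition is not circular, since $\dot p$ depends on the input only through $\dot v$, which does not involve $\omega_3$. For $\xi=-1$ the input may be given any value.

\begin{remark}
The law~\eqref{eq:law} is~\cite[Eq.~(28)]{Kooijman2019} in shorter notation. There, the transport is written as $R_rR_e^\top$, with the rotation matrices
$$R_e=\begin{bmatrix}\frac ns&\frac{\xi\bar v-v}{s}&\bar v\end{bmatrix},\qquad
R_r=\begin{bmatrix}\frac ns&\frac ds&v\end{bmatrix}.$$
This product fixes $n$ and takes $\bar v$ to $v$, so it equals $P$. The matrix $R_rS(\omega_r-\omega_e)R_e^\top$ in~\cite[Eq.~(17)]{Kooijman2019} is its derivative $\dot P$. As $v^\top p=0$, the quantities $\beta_i,\theta_i$ of~\cite{Kooijman2019} are
$$\beta_i=(-1)^i\,r_i^\top\dot P\bar r_1,\qquad \theta_i=(-1)^i\,r_i^\top P\dot{\bar r}_1.$$
Thus $\beta_i+\theta_i=(-1)^i r_i^\top\dot p$, and $c$ is the sum of the two scalars called $\omega_r$ and $\zeta$ there. At $v=\bar v$ the frames $R_e$ and $R_r$ are undefined, and we use the smooth extension~\eqref{eq:P} of their product.
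\end{remark}

\section{Inner loop reference tracking}
\label{sec:inner}

\par We factor the error in Section~\ref{sec:factor}, compute the rates of $\xi$ and $w$ in Section~\ref{sec:rates}, and prove the theorem in Section~\ref{sec:main}. In the first two steps we assume that $\xi>-1$.

\subsection{Factorization of the error}\label{sec:factor}

\par Write $R\bar R^\top=ZP$, with $Z:=R(P\bar R)^\top$. The rotation $Z$ fixes $v$ and takes $p$ to $r_1$, so the cosine of its angle is $w_1$. The rotation $P$ has an axis orthogonal to $v$, and the cosine of its angle is $\xi$. In an orthonormal basis that starts with this axis and ends with $v$,
$$ZP=\begin{bmatrix}w_1&\ast&0\\ \ast&w_1&0\\0&0&1\end{bmatrix}
\begin{bmatrix}1&0&0\\0&\xi&\ast\\0&\ast&\xi\end{bmatrix}.$$
The trace is $w_1+\xi w_1+\xi$, and so~\eqref{eq:V} becomes
\begin{equation}\label{eq:factor}
1-V=ab,\qquad a:=\frac{1+\xi}{2},\quad b:=\frac{1+w_1}{2}.
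\end{equation}

\subsection{Rates of $\xi$ and $w$}\label{sec:rates}

\par By~\eqref{eq:columns} and~\eqref{eq:law}, $\dot v=(I-vv^\top)u_v$, so $\dot\xi=v^\top\dot{\bar v}+d^\top u_v$. If $v\ne\bar v$, then $d^\top\Theta=-v^\top$ and $d^\top\bar v=1-\xi^2$. If $v=\bar v$, both terms of $\dot\xi$ vanish. In either case,
\begin{equation}\label{eq:xi}
\dot\xi=\kappa(1-\xi^2).
\end{equation}

\par Since $p$ is a unit vector, $w_1r_1^\top\dot p+w_2r_2^\top\dot p=p^\top\dot p=0$. Either branch in the definition of $c$ therefore gives $r_1^\top\dot p=-cw_2$ and $r_2^\top\dot p=cw_1$. By~\eqref{eq:columns}, we also have $\dot r_1^\top p=\omega_3w_2$ and $\dot r_2^\top p=-\omega_3w_1$. Adding these and using $\omega_3=u+c$, we get
\begin{equation}\label{eq:w}
\dot w_1=uw_2,\qquad \dot w_2=-uw_1.
\end{equation}

\subsection{Convergence}\label{sec:main}

\par The next result contains~\cite[Theorem~3]{Kooijman2019}.

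\begin{theorem}\label{th:main}
Let $\bar R:\mathbb{R}_{\ge0}\to\mathcal{SO}(3)$ be differentiable, let $k_1,k_2>0$, and set $k:=\min\{k_1,k_2\}$. Along every solution of~\eqref{eq:model},~\eqref{eq:law} with $\tilde R(0)\notin\mathcal{R}_c$, the error $\tilde R$ stays outside $\mathcal{R}_c$, inequality~\eqref{eq:logistic} holds, and
$$\lim_{t\to\infty}\tilde R(t)=I.$$
\end{theorem}

\begin{proof}
By~\eqref{eq:xi}, $\xi$ is nondecreasing as long as $\xi>-1$. By continuity, $\xi(t)\ge\xi(0)>-1$ for all $t$.

\par From~\eqref{eq:fb} we have $\kappa\ge k$ and $uw_2\ge kw_2^2=k(1-w_1^2)$. Hence~\eqref{eq:xi} and~\eqref{eq:w} give
$$\dot a\ge2ka(1-a),\qquad \dot b\ge2kb(1-b).$$
Since $a,b\in[0,1]$, differentiating~\eqref{eq:factor} yields
$$-\dot V\ge2kab\,(2-a-b)\ge2kab\,(1-ab),$$
where the last step uses $(1-a)(1-b)\ge0$. This is~\eqref{eq:logistic}. In particular, $V$ is nonincreasing.

\par Fix any $t_0>0$. If $V(t_0)=1$, then $ab=0$ on $[0,t_0]$. As $a>0$, this forces $w\equiv(-1,0)$ on that interval, whereas~\eqref{eq:w} gives $\dot w_2=k_2\ne0$. Thus $V(t_0)<1$. For $t\ge t_0$ we then have $\dot V\le-2k(1-V(t_0))V$, so $V\to0$. Since $\|\tilde R-I\|_F^2=8V$, the proof is complete.
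\end{proof}

\begin{remark}\label{rem:solutions}
The same proof applies to Carath\'eodory solutions, that is, when $\bar R$ and $R$ are locally absolutely continuous and~\eqref{eq:model} holds almost everywhere. The differential relations then hold almost everywhere. The theorem does not extend to Filippov solutions, because convexifying the jump of $u$ allows $w$ to rest at $(-1,0)$.
\end{remark}

\section{Convergence rate and existence of solutions}
\label{sec:further}

\par The two results of this section go beyond the statement in~\cite{Kooijman2019}. Neither is used in the proof of Theorem~\ref{th:main}.

\subsection{Convergence rate}

\par Since $V$ is nonincreasing, zero error is stable in the sense of Lyapunov. To obtain the rate we use $V/(1-V)$, the squared tangent of half the error angle, as is done in~\cite{Kai2018} for a different law.

\begin{theorem}\label{th:rate}
Under the assumptions of Theorem~\ref{th:main},
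$$V(t)\le 3e^{\pi-2kt}\quad\text{for all }t\ge0.$$
The exponent $2k$ cannot be increased.
\end{theorem}

\begin{proof}
We have seen that $\xi$ and $w_1$ are nondecreasing and exceed $-1$ for $t>0$. By~\eqref{eq:fb},~\eqref{eq:xi} and~\eqref{eq:w}, $\arcsin\xi$ grows at rate $k_1$ while $-1<\xi<0$, and $\arcsin w_1$ grows at rate $k_2$ while $-1<w_1<0$. Both are therefore nonnegative at $t_1:=\pi/(2k)$, so $V(t_1)\le3/4$. By~\eqref{eq:logistic}, the function $e^{2kt}V/(1-V)$ is nonincreasing for $t>0$. This gives the bound for $t\ge t_1$. For $t<t_1$ it follows from $V\le1$.

\par If $w_1(0)=1$ and $0\le\xi(0)<1$, then $b\equiv1$ and $\dot V=-2k_1V(1-V)$. If $\xi(0)=1$ and $0\le w_1(0)<1$, then $a\equiv1$ and $\dot V=-2k_2V(1-V)$. Such solutions exist, for instance for constant $\bar R$, by Theorem~\ref{th:exist} below. One of the two satisfies $V(t)\ge V(0)e^{-2kt}>0$.
\end{proof}

\subsection{Existence of solutions}

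\par We now assume that the reference has a continuous angular velocity, as in~\cite[Section~II-A]{Kooijman2019}.

\begin{theorem}\label{th:exist}
Let $\bar R:\mathbb{R}_{\ge0}\to\mathcal{SO}(3)$ be continuously differentiable, and let $k_1,k_2>0$. For every $R(0)$ with $\tilde R(0)\notin\mathcal{R}_c$, the closed loop~\eqref{eq:model},~\eqref{eq:law} has exactly one differentiable solution on $\mathbb{R}_{\ge0}$.
\end{theorem}

\begin{proof}
Call a function of $(t,R)$ \emph{regular} if it is continuous and, locally uniformly in $t$, locally Lipschitz in $R$. For $s>0$, both $\Theta$ and $P$ fix $n$ and take $v-\xi\bar v$ to $-d$, so they agree on the plane orthogonal to $\bar v$. For $v=\bar v$ both equal $I$. Hence $u_v=\kappa\bar v+P\dot{\bar v}$. Moreover, Section~\ref{sec:rates} shows that $c=(w_1r_2-w_2r_1)^\top\dot p$. Since $P$ is smooth and the branches of $\kappa$ agree at $\xi=0$, both $u_v$ and $c$ are regular where $\xi>-1$. The branches of $u$ agree at $w_1=0$, so $u$ is regular there too, except at $w=(-1,0)$. Now $V=1$ both on $\mathcal{R}_c$, whose elements have trace $-1$, and at $w=(-1,0)$. The closed loop is thus regular on the open set $\mathcal{D}:=\{(t,R)\mid V<1\}$.

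\par By the Picard--Lindel\"of theorem, a unique local solution starts from each point of $\mathcal{D}$. The derivation of~\eqref{eq:logistic} is pointwise in time, so $V$ is nonincreasing along it. On bounded time intervals the solution therefore stays in a compact subset of $\mathcal{D}$, and it extends to all later times.

\par It remains to consider $w(0)=(-1,0)$. Replacing $u$ by the constant $k_2$ gives a regular equation, which has a unique local solution. The derivation of~\eqref{eq:w} is valid for any $u$, so along this solution $w(t)=(-\cos k_2t,\sin k_2t)$. For small $t$, the feedback~\eqref{eq:fb} then returns $u=k_2$, so this curve solves the original equation and enters $\mathcal{D}$. Conversely, any differentiable solution has $\dot w_2(0)=k_2$, hence $w_1<0<w_2$ for small $t>0$. It therefore solves the equation with $u=k_2$ initially, which gives uniqueness.
\end{proof}

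\section{Conclusion}
\label{sec:conclusion}

\par We proved the attitude tracking theorem of~\cite{Kooijman2019} from one inequality for the distance between the attitude and its reference. The argument treats all branches of the feedback at once, and it also gives stability and the best exponential rate. Like the original theorem, these results concern the kinematic inner loop with initial error outside $\mathcal{R}_c$. They do not cover torque inputs or the interconnection with a position controller.

\end{document}
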